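\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{An entropic ADMM with a dimension-free $\cO(1/k)$ ergodic rate\\
and lower bounds for Kullback--Leibler projection methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a variant of the alternating direction method of multipliers (ADMM) that accesses two convex functions only through their entropic proximal maps. If the penalty parameter is at least eight times the maximum norm of a Lagrange multiplier, its ergodic objective error and $\ell_1$ infeasibility are $\cO(1/k)$, with no explicit dependence on the dimension. For two intersecting convex subsets of the simplex no parameter is needed, and $k$ Kullback--Leibler projections give $\ell_1$ error $\cO((d+\sqrt d)/k)$, where $d$ is the divergence of a common point from the initial point. The classical guarantee for alternating projections is $\cO(\sqrt{d/k})$. We prove that, for $k\ge d$ and in high dimension, the new bound is optimal up to a constant, even among randomized methods.

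We also determine, up to logarithms, the cost of reducing the pointwise Bregman residual to $\rho^2$. On the simplex, regularization attains order $\rho^{-1}$ when one function is Lipschitz. Without that hypothesis every method needs order $\rho^{-2}$ in high dimension, unlike in the Euclidean case. Finally, the ergodic bound extends to quantum relative entropy, with an extra logarithm of the accuracy and an auxiliary convex problem in each iteration.
\end{abstract}

\section{Introduction}

This paper studies the convex problem
\begin{equation}\label{prob}
\inf\{f(y)+g(s): y=s\}
\end{equation}
when $f$ and $g$ can be minimized separately after adding a linear term and a Bregman distance $D$. For $D(y,z)=\|y-z\|_2^2/2$, the consensus form of the alternating direction method of multipliers (ADMM) with penalty parameter $\beta>0$ computes
\begin{equation}\label{sub}
\begin{aligned}
y_k&=\argmin_y\{f(y)-\beta\inner{u_{k-1}}{y}+\beta D(y,z_{k-1})\},\\
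s_k&=\argmin_s\{g(s)+\beta\inner{u_{k-1}}{s}+\beta D(s,z_{k-1})\},
\end{aligned}
\end{equation}
and then sets $z_k=(y_k+s_k)/2$ and $u_k=u_{k-1}-(y_k-s_k)/2$.

When the unknown is a probability vector or a density matrix, the natural choice of $D$ is the Kullback--Leibler (KL) divergence or its quantum analogue, and the natural norm is the $\ell_1$ or trace norm. In optimal transport, for instance, \eqref{sub} then consists of one row scaling and one column scaling. We ask which complexity bounds of the ADMM survive this change of geometry.

The Euclidean case is well understood. The ergodic iteration-complexity of the ADMM for a tolerance $\rho$ is $\cO(\rho^{-1})$, whereas its usual pointwise bound is $\cO(\rho^{-2})$ (see \cite{MS13} and the discussion in \cite{GMM}). Gon\c calves, Melo and Monteiro \cite{GMM} closed this gap up to a logarithm by regularization, and Halpern iterations remove the logarithm \cite{SYZZ}. The analysis in \cite{GMM} rests on a non-Euclidean hybrid proximal extragradient (HPE) framework. That framework needs a kernel with a Lipschitz gradient, which excludes the entropy, and its application to the ADMM uses a quadratic kernel.

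Less is known for the entropy. Let $f$ and $g$ be the indicators of convex subsets $A$ and $B$ of the simplex, and let $d=D(x^*,z_0)$ for some $x^*\in A\cap B$. Alternating KL projections \cite{Bregman,Csiszar} find points of $A$ and $B$ at $\ell_1$ distance $\cO(\sqrt{d/k})$; see \cite{Peyre} for recent rates on entropy-regularized linear programs. The Euclidean remedy of accelerating a gradient method is not available in general, because relatively smooth minimization cannot be accelerated \cite{DTAB}, even for the entropy \cite{AO}.

Several Bregman splitting methods exist. The Bregman ADMM of \cite{WB} updates the multiplier additively, and its feasibility bound involves the Euclidean norm of a multiplier. In $\R^n$ this can be $\sqrt n$ times the maximum norm. Bregman Douglas--Rachford splitting \cite{MXZ} uses a logarithmic update and can fail to converge \cite{BDRS}. A related scheme for optimal transport is studied in \cite{HT}. The Bregman projective methods of \cite{CN} converge, but come without a rate. We know of no earlier method with a dimension-free $\cO(1/k)$ bound in $\ell_1$ that uses only the entropic subproblems \eqref{sub} for general $f$ and $g$.

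We prove the following results. The pointwise residual in them is
\begin{equation}\label{res}
R_k:=D(y_k,z_{k-1})+D(s_k,z_{k-1}),
\end{equation}
which for a quadratic kernel is a multiple of the usual squared primal-dual residual.
\begin{itemize}
\item[i)] A closed-form update of $(z_k,u_k)$ gives ergodic objective error and $\ell_1$ infeasibility $\cO(1/k)$ whenever $\beta\ge8\|\lambda^*\|_\infty$ for a Lagrange multiplier $\lambda^*$. For two intersecting subsets of the simplex, the $\ell_1$ error is at most $(16d+9\sqrt d)/k$ (Theorem~\ref{th:erg}).
\item[ii)] For $k\ge d$ and in high dimension, no randomized projection method improves the latter bound by more than a constant (Theorem~\ref{th:low}(a)). In particular, the Euclidean dependence $\sqrt d/k$ is unattainable.
\item[iii)] On the simplex, if $f$ is Lipschitz, a regularized version reaches $R_k\le\rho^2$ in $\cO(\rho^{-1})$ iterations up to logarithms of $n$ and $\rho^{-1}$ (Theorem~\ref{th:point}). For general $f$ and $g$ in high dimension, every method needs $\Omega(\rho^{-2}/\log\rho^{-1})$ subproblems (Theorem~\ref{th:low}(b)). Thus the gap closed in \cite{GMM} cannot be closed for the entropy without an additional hypothesis.
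\item[iv)] For two intersecting convex sets of density matrices, $\cO((1+d)\varepsilon^{-1}\log\varepsilon^{-1})$ quantum relative entropy projections give trace-norm error $\varepsilon$ in every dimension (Theorem~\ref{th:mat}). Here the update of $(z_k,u_k)$ is a convex problem that does not involve the two sets.
\end{itemize}

Several ingredients come from earlier work. Forming a primal-dual cut from two separate proximal steps is the idea of projective splitting \cite{ES,CN}. We process these cuts by dual averaging \cite{Nesterov}, and regularize as in \cite{GMM}. Our potential for vectors is a variant of Sherman's regularizer for bilinear box-simplex games \cite{Sherman}; see also \cite{CST,JST}, and \cite{JT} for box-spectraplex games. Applied directly to \eqref{prob}, that regularizer would enter the subproblems and change them. In our method it enters only the update of $(z_k,u_k)$.

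The use of resolvents in the matrix case is inspired by the Bellman function approach to the vector Carleson embedding in \cite{NPTV}. The lower bounds combine the odd-even chains of \cite{AS,WS} with the nested sets used to show that the Haar system is not unconditional in $L_1$.

Subsection~\ref{sec:not} fixes the notation. Section~\ref{sec:frame} develops a splitting framework for a general kernel. Section~\ref{sec:ent} presents the entropic ADMM and its two complexity bounds. Section~\ref{sec:mat} treats density matrices, and Section~\ref{sec:low} contains the lower bounds. The appendix proves an interpolation lemma.

\subsection{Basic concepts and notation}\label{sec:not}

Let $\E$ be a Euclidean space. A \emph{kernel} is a Legendre function $w$ on $\E$ that grows superlinearly and has a closed domain $X$, with interior $\Omega$. For $z\in\Omega$, $y\in X$ and $v\in\E$, define
\[
D(y,z):=w(y)-w(z)-\inner{\nabla w(z)}{y-z},\qquad
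D_z^*(v):=\sup_{y\in X}\{\inner{v}{y-z}-D(y,z)\}.
\]
The definitions give
\begin{align}
\inner{v}{y-z}&\le D(y,z)+D^*_z(v),\label{fen}\\
\inner{\nabla w(z)-\nabla w(y)}{y-x}&=D(x,z)-D(x,y)-D(y,z)\qquad(x\in X,\ y\in\Omega).\label{three}
\end{align}
The Bregman distance of another function $H$ is written $D_H$.

The \emph{entropy kernel} is $w(x)=\sum_i(x_i\log x_i-x_i)$ on $X=\R^n_+$. Products and functions of vectors are taken coordinatewise. We write $\Delta_n$ for the unit simplex and $e$ for the vector of ones. Since $\log t\ge 2(1-t^{-1/2})$, this kernel satisfies
\begin{equation}\label{hell}
D(y,z)\ge\|\sqrt y-\sqrt z\|_2^2 .
\end{equation}
The \emph{quantum kernel} is $w(x)=\tr(x\log x-x)$ on the positive semidefinite Hermitian matrices. For both kernels,
\begin{equation}\label{GT}
D_z^*(v)\le\inner{z}{\exp(v)-1-v}.
\end{equation}
For vectors this is an equality. For matrices, where $1$ means the identity, it follows from the Golden--Thompson inequality $\tr\exp(\log z+v)\le\tr(z\exp v)$ \cite{Bhatia}. We will also use
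\begin{equation}\label{scalar}
\exp(t)-1-t\le\tfrac23t^2,\qquad \sinh^2t\le\tfrac98t^2\qquad(|t|\le\tfrac12).
\end{equation}

\section{A non-Euclidean splitting framework}\label{sec:frame}

This section reduces the design of a splitting method to the construction of one convex function of $(z,u)$. The following condition is in force in the rest of the paper:
\begin{itemize}
\item[\bf A)] $f$ and $g$ are proper closed convex functions, both of their domains meet $\Omega$, and $\dom g\subset X$.
\end{itemize}
Under {\bf A}, each subproblem in \eqref{sub} has a unique solution. This solution lies in $\Omega$, and the subdifferential sum rule applies to the subproblem.

\begin{definition}\label{def:lift}
Let $\sigma\in(0,1]$ and $\eta\ge0$, and set
\[
\Gamma_z(v):=\frac\sigma2\left[D_z^*(v/\sigma)+D_z^*(-v/\sigma)\right].
\]
Let $H$ be a continuous convex function on a closed convex set $\C\subset X\times\E$ that extends differentiably to a neighborhood of $\C^\circ:=\C\cap(\Omega\times\E)$. We call $H$ a $(\sigma,\eta)$-lifting of $w$ if:
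\begin{itemize}
\item[(a)] for every $p\in\E\times\E$, the maximum of $\inner{p}{\cdot}-H$ over $\C$ is attained in $\C^\circ$;
\item[(b)] for all $\zeta=(z,u)\in\C^\circ$ and $\zeta'=(z',u')\in\C$,
\[
\delta(\zeta',\zeta):=D_H(\zeta',\zeta)-D(z',z)-\Gamma_z(u'-u)\ge-\eta .
\]
\end{itemize}
\end{definition}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Framework 1} (Splitting with a lifting $H$).
\begin{itemize}
\item[(0)] Choose $\zeta_0=(z_0,u_0)\in\C^\circ$ with $u_0=0$, and scalars $\beta>0$ and $\mu\ge0$. Set $p_0=\nabla H(\zeta_0)$ and $k=1$.
\item[(1)] Compute $y_k$ and $s_k$ from \eqref{sub}, and set
\[
a_k=\nabla w(z_{k-1})-\nabla w(y_k),\quad b_k=\nabla w(z_{k-1})-\nabla w(s_k),\quad r_k=(a_k+b_k,\ y_k-s_k).
\]
\item[(2)] Set $p_k=(p_{k-1}-r_k/2+\mu p_0)/(1+\mu)$, and let $\zeta_k=(z_k,u_k)\in\C^\circ$ maximize $\inner{p_k}{\cdot}-H$ over $\C$. Increase $k$ by one and return to step 1.
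\end{itemize}
\end{minipage}}

\medskip
Three comments are in order. First, $f$ and $g$ occur only in \eqref{sub}, and $H$ does not occur there. Second, for $w=\|\cdot\|_2^2/2$ the function $H=\|\cdot\|_2^2/2$ on $\E\times\E$ is a $(1,0)$-lifting. With $\mu=0$ the framework is then the consensus ADMM, and $R_k=\|r_k\|_2^2/4$. Third, the weight in $\Gamma_z$ changes with $z$. The difficulty is to dominate it by a single convex function whose size does not grow with the dimension.

Let $\tilde\zeta_k:=(s_k,u_{k-1}+a_k)$ and $\delta_k:=\delta(\zeta_k,\zeta_{k-1})$. For $\zeta=(x,v)\in\C$, define
\begin{gather*}
E_k(\zeta):=H(\zeta)-H(\zeta_k)-\inner{p_k}{\zeta-\zeta_k},\qquad h(\zeta):=E_0(\zeta)=D_H(\zeta,\zeta_0),\\
G_k(\zeta):=\beta^{-1}[f(y_k)+g(s_k)-f(x)-g(x)]-\inner{v}{y_k-s_k}.
\end{gather*}
The optimality condition in step 2 gives
\begin{equation}\label{ED}
E_k(\zeta)\ge D_H(\zeta,\zeta_k)\ge0 .
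\end{equation}

\begin{lemma}\label{lem:basic}
For all $k\ge1$ and $\zeta\in\C$:
\begin{itemize}
\item[(a)] $\beta(u_{k-1}+a_k)\in\partial f(y_k)$, $\beta(b_k-u_{k-1})\in\partial g(s_k)$, and $G_k(\zeta)\le\inner{r_k}{\tilde\zeta_k-\zeta}$;
\item[(b)] we have
\[
(1+\mu)E_k(\zeta)\le E_{k-1}(\zeta)-\tfrac12\left[\inner{r_k}{\tilde\zeta_k-\zeta}+(1-\sigma)R_k+D(z_k,s_k)\right]-\delta_k+\mu[h(\zeta)-h(\zeta_k)].
\]
\end{itemize}
\end{lemma}
\begin{proof}
Write $(z,u)=\zeta_{k-1}$ and $(z',u')=\zeta_k$, and drop the index $k$ from $y,s,a,b,r,\tilde\zeta$.

(a) The inclusions are the optimality conditions of \eqref{sub}. They imply
\[
G_k(x,v)\le\inner{u+a}{y-x}+\inner{b-u}{s-x}-\inner{v}{y-s}=\inner{a+b}{s-x}+\inner{y-s}{u+a-v}.
\]

(b) By the definition of $E_k$ and \eqref{ED},
\[
E_k(\zeta)-E_{k-1}(\zeta)=\inner{p_{k-1}-p_k}{\zeta-\zeta_k}-E_{k-1}(\zeta_k)
\le\inner{p_{k-1}-p_k}{\zeta-\zeta_k}-D_H(\zeta_k,\zeta_{k-1}).
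\]
Now $p_{k-1}-p_k=r/2+\mu(p_k-p_0)$ and $\inner{p_k-p_0}{\zeta-\zeta_k}=h(\zeta)-h(\zeta_k)-E_k(\zeta)$. Hence
\begin{equation}\label{step}
(1+\mu)E_k(\zeta)\le E_{k-1}(\zeta)+\tfrac12\inner{r}{\zeta-\zeta_k}-D_H(\zeta_k,\zeta_{k-1})+\mu[h(\zeta)-h(\zeta_k)].
\end{equation}
Next,
\[
\inner{r}{\tilde\zeta-\zeta_k}=\inner{a}{y-z'}+\inner{b}{s-z'}+\inner{u-u'}{y-z}+\inner{u'-u}{s-z}.
\]
By \eqref{three}, the first two terms sum to at most $2D(z',z)-D(z',s)-R_k$. By \eqref{fen} with $v=\pm(u'-u)/\sigma$, the last two sum to at most $\sigma R_k+2\Gamma_z(u'-u)$. Substituting these bounds into \eqref{step} proves (b).
\end{proof}

Denote the ergodic iterates by $y_k^a:=k^{-1}\sum_{j=1}^ky_j$ and $s_k^a:=k^{-1}\sum_{j=1}^ks_j$.

\begin{proposition}\label{pr:erg}
If $\mu=0$, then for all $k\ge1$ and $(x,v)\in\C$,
\begin{gather}
\sum_{j=1}^k\left[G_j(x,v)+(1-\sigma)R_j\right]+2E_k(x,v)\le2h(x,v)+2k\eta,\label{sum}\\
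f(y_k^a)+g(s_k^a)-f(x)-g(x)-\beta\inner{v}{y_k^a-s_k^a}\le2\beta\left[\frac{h(x,v)}k+\eta\right].\label{erg}
\end{gather}
\end{proposition}
\begin{proof}
Summing Lemma~\ref{lem:basic}(b) and using Lemma~\ref{lem:basic}(a) gives \eqref{sum}. Convexity of $f$ and $g$ then gives \eqref{erg}.
\end{proof}

Both of our liftings have $\sigma=1/2$ and the form
\begin{equation}\label{H}
H(z,u)=2w(z)+2\inner{z}{\phi(u)},
\end{equation}
where $\phi$ is a smooth $\E$-valued map with $\phi(0)=0$ and $\phi'(0)=0$. Consequently,
\begin{equation}\label{h}
h(x,v)=2D(x,z_0)+2\inner{x}{\phi(v)}.
\end{equation}
In the next lemma, $\|\cdot\|_\infty$ is the maximum norm for vectors and the operator norm for matrices.

\begin{lemma}\label{lem:H}
Let $w$ be the entropy or the quantum kernel, let $\sigma=1/2$, and let $H$ be as in \eqref{H}. For $z\in\Omega$ and $z'\in X$, put $v=u'-u$ and $\Theta=\phi(u')-\phi(u)$. If $\|v\|_\infty\le1/2$ and $\|\Theta\|_\infty\le1/4$, then
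\[
D_H((z',u'),(z,u))\ge D(z',z)+2\inner{z}{\Theta-\phi'(u)[v]}-\tfrac83\inner{z}{\Theta^2},\qquad
\Gamma_z(v)\le\tfrac98\inner{z}{v^2}.
\]
\end{lemma}
\begin{proof}
Expanding the definition gives
\[
D_H((z',u'),(z,u))=2D(z',z)+2\inner{z}{\Theta-\phi'(u)[v]}+2\inner{z'-z}{\Theta}.
\]
By \eqref{fen}, \eqref{GT} and \eqref{scalar}, we have $\inner{-2\Theta}{z'-z}\le D(z',z)+\frac83\inner{z}{\Theta^2}$. This proves the first inequality. For the second, \eqref{GT} gives $\Gamma_z(v)\le\inner{z}{\sinh^2v}$, and \eqref{scalar} applies.
\end{proof}

\section{An entropic ADMM}\label{sec:ent}

In this section $w$ is the entropy kernel. The first subsection states the method and its complexity bounds, and the second proves them.

\subsection{The method and its iteration-complexity}

\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Entropic ADMM (E-ADMM).}
\begin{itemize}
\item[(0)] Choose $z_0\in\R^n_{++}$, $\beta>0$ and $\mu\ge0$. Set $\xi_0=z_0$, $m_0=u_0=0$ and $k=1$.
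\item[(1)] Compute $y_k$ and $s_k$ from \eqref{sub}.
\item[(2)] Set, coordinatewise,
\begin{align*}
\xi_k&=\Big[\xi_{k-1}\,z_0^{\mu}\,\big(y_ks_k/z_{k-1}^2\big)^{1/4}\Big]^{1/(1+\mu)},&
m_k&=\frac{m_{k-1}-(y_k-s_k)/8}{1+\mu},\\
u_k&=\max\{-\tfrac14,\min\{\tfrac14,m_k/\xi_k\}\},& z_k&=\xi_k(1-u_k^2).
\end{align*}
Increase $k$ by one and return to step 1.
\end{itemize}
\end{minipage}}

\begin{theorem}\label{th:erg}
Consider E-ADMM with $\mu=0$.
\begin{itemize}
\item[(a)] For all $k\ge1$, $x\in\R^n_+$ and $t\in[0,1/4]$,
\[
f(y_k^a)+g(s_k^a)+\beta t\|y_k^a-s_k^a\|_1\le f(x)+g(x)+\frac{4\beta}k\left[D(x,z_0)+\tfrac{16}{15}t^2\|x\|_1\right].
\]
\item[(b)] Suppose that $\lambda^*\in\partial f(x^*)$, $-\lambda^*\in\partial g(x^*)$ and $\beta\ge8\|\lambda^*\|_\infty$. Put $F^*=f(x^*)+g(x^*)$ and $d_0=D(x^*,z_0)+\|x^*\|_1/15$. Then
\[
|f(y_k^a)+g(s_k^a)-F^*|\le\frac{4\beta d_0}k,\qquad\|y_k^a-s_k^a\|_1\le\frac{32d_0}k,\qquad\min_{j\le k}R_j\le\frac{8d_0}k .
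\]
Moreover, $\{y_k\}$ is bounded, $y_k-s_k\to0$, $f(y_k)+g(s_k)\to F^*$, and every cluster point of $\{y_k\}$ minimizes $f+g$.
\item[(c)] Suppose that $f$ and $g$ are the indicators of sets $A,B\subset\Delta_n$, and let $d=D(x^*,z_0)$ for some $x^*\in A\cap B$. Then $y_k^a\in A$, $s_k^a\in B$, and
\[
\|y_k^a-s_k^a\|_1\le\frac{16d+9\sqrt d}k,\qquad\min_{j\le k}R_j\le\frac{8d}k.
\]
\end{itemize}
\end{theorem}

We record four consequences. First, in the setting of (c), $y_k$ and $s_k$ are the KL projections of $z_{k-1}\exp(u_{k-1})$ onto $A$ and of $z_{k-1}\exp(-u_{k-1})$ onto $B$. The method then has no parameter, and $z_0=e/n$ gives $d\le\log n$.

Second, (c) extends to sets $A_1,\dots,A_q\subset\Delta_n$ with a common point. Apply it in $\Delta_{qn}$ to $q^{-1}(A_1\times\dots\times A_q)$ and to the diagonal, whose KL projection is a normalized geometric mean. After $k$ projections onto each set, one obtains a point whose average $\ell_1$ distance to the $q$ sets is at most $(16d+9\sqrt d)/k$.

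Third, the size of $\lambda^*$ need not be known when $\dom g\subset\Delta_n$. Let $z_0=e/n$ and $L_n:=1+\log n$, and fix $\varepsilon>0$ and $\rho\in(0,1]$. Start with $\beta=8\varepsilon/\rho$, run $\lceil4\beta L_n/\varepsilon\rceil$ iterations, and restart with $2\beta$ unless $\|y_k^a-s_k^a\|_1\le\rho$. By (a), every run ends with objective value at most $F^*+\varepsilon$. By (b), the procedure stops after $\cO(L_n(\rho^{-1}+\|\lambda^*\|_\infty/\varepsilon))$ iterations in total.

Fourth, consider an $n\times n$ transport problem with cost $c$. Part (a) with $\beta=8\|c\|_\infty$, followed by the rounding procedure of \cite{AWR}, gives accuracy $\varepsilon$ after $\cO(\|c\|_\infty\varepsilon^{-1}\log n)$ row and column scalings. This order of iteration-complexity was already known for transport \cite{JST,JT}. The point of Theorem~\ref{th:erg} is that it needs no explicit description of the constraints.

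The next result improves the pointwise bound when $f$ is Lipschitz.

\begin{theorem}\label{th:point}
Suppose that $\dom g\subset\Delta_n$ and that $f:\R^n\to\R$ is $(\beta/8)$-Lipschitz with respect to $\|\cdot\|_1$. Let $\rho\in(0,1]$. Then E-ADMM with $z_0=e/n$ and $\mu=\rho/(27L_n)$ produces an iterate with $R_k\le\rho^2$ within
\[
2+\frac{54L_n}{\rho}\log\frac{32L_n}{\rho^2}
\]
iterations.
\end{theorem}

\subsection{Proofs of Theorems \ref{th:erg} and \ref{th:point}}

Let $\phi(u)=-\log(1-u^2)$ coordinatewise, let $\C=\R^n_+\times[-1/4,1/4]^n$, and define $H$ by \eqref{H}.

\begin{lemma}\label{lem:vec}
The function $H$ is a $(1/2,0)$-lifting of $w$, and
\[
\delta((z',u'),(z,u))\ge\tfrac19\inner{z}{(u'-u)^2}.
\]
E-ADMM is Framework 1 for this lifting.
\end{lemma}
\begin{proof}
On $[-1/4,1/4]$ we have $0\le\phi\le1/15$, $|\phi'|\le8/15$ and $\phi''\ge2$. With $v=u'-u$, Lemma~\ref{lem:H} therefore gives
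\[
\delta((z',u'),(z,u))\ge\left(2-\tfrac83\cdot\tfrac{64}{225}-\tfrac98\right)\inner{z}{v^2}\ge\tfrac19\inner{z}{v^2}.
\]
In particular $D_H\ge0$, so $H$ is convex on $\C^\circ$ and, by continuity, on $\C$.

Write an arbitrary $p$ as $(2\log\xi,4m)$. For fixed $u$, the function $\inner{p}{(z,u)}-H(z,u)$ is maximized by $z=\xi(1-u^2)>0$, with value $\sum_i[2\xi_i(1-u_i^2)+4m_iu_i]$. The best $u$ is the projection of $m/\xi$ onto the box. This proves Definition~\ref{def:lift}(a). The recursions for $\xi_k$ and $m_k$ are the recursion for $p_k$ in these variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:erg}]
(a) Apply \eqref{erg} with $v=-t\,\mathrm{sign}(y_k^a-s_k^a)$, and use \eqref{h} and $\phi(t)\le16t^2/15$.

(b) The two subgradient inequalities give
\begin{equation}\label{lag}
f(y)+g(s)-F^*\ge\inner{\lambda^*}{y-s}\ge-(\beta/8)\|y-s\|_1\qquad\forall y,s.
\end{equation}
Combining \eqref{lag} with (a) for $x=x^*$ and $t=1/4$ proves the first two bounds.

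Let $\zeta^*=(x^*,\lambda^*/\beta)$. Then $G_j(\zeta^*)\ge0$ by \eqref{lag}, and $h(\zeta^*)\le2d_0$. Hence \eqref{sum} gives $\sum_jR_j\le8d_0$, $G_k(\zeta^*)\to0$ and $E_k(\zeta^*)\le2d_0$. The first of these proves the third bound.

By \eqref{ED} and Lemma~\ref{lem:vec}, $D(x^*,z_k)\le2d_0$, so $\{z_k\}$ is bounded. Since $R_k\to0$, \eqref{hell} shows that $y_k-z_{k-1}\to0$ and $s_k-z_{k-1}\to0$. The limit $G_k(\zeta^*)\to0$ now gives $f(y_k)+g(s_k)\to F^*$. The assertion on cluster points follows because $f$ and $g$ are closed.

(c) The inclusions follow from convexity. By (a), $k\|y_k^a-s_k^a\|_1\le4d/t+64t/15$ for $t\in(0,1/4]$. Take $t=\min\{\sqrt d,1/4\}$, or let $t\downarrow0$ if $d=0$. The bound on $R_j$ is \eqref{sum} at $(x^*,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:point}]
Extend $h$ by $+\infty$ outside $\C$, and consider the maximal monotone operator
\[
T(x,v):=\big(\beta^{-1}\partial g(x)+v\big)\times\big(\partial f^*(\beta v)-x\big).
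\]
Its domain is contained in $\Delta_n\times[-1/8,1/8]^n$ and, by {\bf A}, meets the interior of $\C$. Hence $T+2\mu\partial h$ is maximal monotone with bounded domain, and is therefore surjective \cite[Chapter 12]{RW}. Choose $\zeta_\mu$ and $q\in\partial h(\zeta_\mu)$ with $-2\mu q\in T(\zeta_\mu)$, and write $E_k=E_k(\zeta_\mu)$. By \eqref{h}, $E_0\le2L_n$.

Lemma~\ref{lem:basic}(a) shows that $r_k\in T(\tilde\zeta_k)$. By monotonicity of $T$ and convexity of $h$,
\[
\tfrac12\inner{r_k}{\zeta_\mu-\tilde\zeta_k}\le\mu\inner{q}{\tilde\zeta_k-\zeta_\mu}\le\mu[h(\tilde\zeta_k)-h(\zeta_\mu)].
\]
Write $z=z_{k-1}$, $v=u_k-u_{k-1}$ and $\tilde\zeta_k=(s,\tilde u)$, so that $s\in\Delta_n$ and $\|\tilde u\|_\infty\le1/8$. Lemmas~\ref{lem:basic}(b) and \ref{lem:vec} give
\begin{equation}\label{rec}
(1+\mu)E_k\le E_{k-1}-\tfrac14R_k-\tfrac12D(z_k,s)-\tfrac19\inner{z}{v^2}+\mu[h(\tilde\zeta_k)-h(\zeta_k)].
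\end{equation}
Set $\ell=\log(ns)+\phi(\tilde u)$ and $\omega=\tilde u-u_k=a_k-v$. The gradient inequality for $h$ at $\tilde\zeta_k$, together with $2|\phi'(\tilde u)|\le1$, gives
\begin{equation}\label{two}
\mu[h(\tilde\zeta_k)-h(\zeta_k)]\le2\mu\inner{\ell}{s-z_k}+\mu\inner{s}{|\omega|}.
\end{equation}

We bound the two terms on the right. By \eqref{fen}, the first is at most $\frac12D(z_k,s)+\frac12D_s^*(-4\mu\ell)$. Taylor's formula gives
\[
D_s^*(-4\mu\ell)\le8\mu^2\sum_is_i\ell_i^2\max\{1,\exp(-4\mu\ell_i)\}.
\]
If $ns_i\ge1$, then $0\le\ell_i\le L_n$, so these indices contribute at most $L_n^2$ to the sum. If $\tau=ns_i<1$, then, since $4\mu\le1/2$, the $i$-th term is at most $n^{-1}\sqrt\tau(1+|\log\tau|)^2\le4/n$. Therefore
\begin{equation}\label{first}
2\mu\inner{\ell}{s-z_k}\le\tfrac12D(z_k,s)+20\mu^2L_n^2 .
\end{equation}

For the second term, note that $\|a_k\|_\infty\le3/8$ and $\|\omega\|_\infty\le3/8$. Since $y_k=z\exp(-a_k)$,
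\[
D(y_k,z)=\sum_iz_i\int_0^{(a_k)_i}t\exp(-t)\,dt\ge\tfrac13\inner{z}{a_k^2}.
\]
Using $s\le2z+2(\sqrt s-\sqrt z)^2$ and \eqref{hell}, we obtain
\[
\inner{s}{\omega^2}\le4\inner{z}{a_k^2}+4\inner{z}{v^2}+D(s,z)\le12R_k+4\inner{z}{v^2}.
\]
Because $s\in\Delta_n$, it follows that
\begin{equation}\label{second}
\mu\inner{s}{|\omega|}\le\tfrac1{96}\inner{s}{\omega^2}+24\mu^2\le\tfrac18R_k+\tfrac1{24}\inner{z}{v^2}+24\mu^2 .
\end{equation}

Relations \eqref{rec}--\eqref{second} and the choice of $\mu$ yield
\[
(1+\mu)E_k\le E_{k-1}-R_k/8+44\mu^2L_n^2\le E_{k-1}-R_k/8+\rho^2/16 .
\]
If $R_j>\rho^2$ for all $j\le k$, then $\rho^2/16\le E_{k-1}\le2L_n(1+\mu)^{1-k}$. The result follows from $\log(1+\mu)\ge\mu/2$.
\end{proof}

\section{An extension to density matrices}\label{sec:mat}

In this section $w$ is the quantum kernel and $\mathcal D$ is the set of positive semidefinite matrices of trace one. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the trace, Frobenius and operator norms.

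The proof of Lemma~\ref{lem:vec} used $(\phi(u')-\phi(u))^2\le\text{const}\cdot(u'-u)^2$, which fails for noncommuting matrices. We replace it by an exact identity for resolvents, and then recover $(u'-u)^2$ by interpolation.

Fix an even integer $N\ge2$. Let $t_1,\dots,t_N$ be the numbers $\pm7,\pm21,\dots,\pm7(N-1)$, and define
\[
\kappa=\frac1{21N},\qquad l_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},\qquad c_j=\frac{|l_j|}{|t_j|}.
\]
The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:int}
We have $\sum_jc_j\le1/4$. Moreover, $\big|1-\sum_jl_j(1-t_j\tau)^{-1}\big|\le2^{-N}$ for all $\tau\in[-\kappa,\kappa]$.
\end{lemma}

Define $H$ by \eqref{H} with
\begin{equation}\label{phimat}
\phi(u)=\sum_{j=1}^Nc_j\left[(I-t_ju)^{-1}-I\right],\qquad\C=\mathcal D\times\{u:\|u\|_\infty\le\kappa\}.
\end{equation}
Opposite nodes have equal weights $c_j$, so $\phi(u)=\sum_jc_jt_j^2u^2(I-t_j^2u^2)^{-1}$. Thus $\phi(0)=0$ and $\phi'(0)=0$. Since $\|t_ju\|_\infty\le1/3$ on $\C$, we also have $0\preceq\phi(u)\preceq I/32$.

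\begin{lemma}\label{lem:mat}
The function $H$ is a $(1/2,\eta)$-lifting of $w$ with $\eta=18\kappa^24^{-N}$.
\end{lemma}
\begin{proof}
Let $(z,u)\in\C^\circ$, $(z',u')\in\C$ and $v=u'-u$. Put
\[
P_j=(I-t_ju)^{-1},\qquad P_j'=(I-t_ju')^{-1},\qquad\Theta_j=P_j'-P_j,\qquad S=\sum_jc_j\|z^{1/2}\Theta_j\|_F^2 .
\]
The resolvent identity reads $\Theta_j=t_jP_jvP_j'=t_jP_j'vP_j$. The derivative of $P_j$ with respect to $u$ in the direction $v$ is $t_jP_jvP_j$, and
\[
\Theta_j-t_jP_jvP_j=t_jP_jv\,\Theta_j=\Theta_j(I-t_ju')\Theta_j\succeq\tfrac23\Theta_j^2 .
\]
For $\Theta=\phi(u')-\phi(u)=\sum_jc_j\Theta_j$, this gives $\inner{z}{\Theta-\phi'(u)[v]}\ge2S/3$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:int},
\begin{equation}\label{CS}
\|z^{1/2}\Theta\|_F\le\sum_jc_j\|z^{1/2}\Theta_j\|_F\le\tfrac12\sqrt S .
\end{equation}
Hence $\inner{z}{\Theta^2}\le S/4$, and Lemma~\ref{lem:H} gives
\begin{equation}\label{DS}
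D_H((z',u'),(z,u))\ge D(z',z)+\tfrac23S .
\end{equation}
In particular, $H$ is convex on $\C$.

By Lemma~\ref{lem:int}, $I=\sum_jl_jP_j+\Xi$ with $\|\Xi\|_\infty\le2^{-N}$. Also $P_jv=t_j^{-1}\Theta_j(I-t_ju')$, $\|I-t_ju'\|_\infty\le4/3$ and $\|z^{1/2}\|_F=1$. Using \eqref{CS}, we find
\[
\|z^{1/2}v\|_F\le\sum_j|l_j|\,\|z^{1/2}P_jv\|_F+\|z^{1/2}\Xi v\|_F\le\tfrac23\sqrt S+2\kappa2^{-N}.
\]
Since $(a+b)^2\le\frac43a^2+4b^2$, Lemma~\ref{lem:H} yields
\[
\Gamma_z(v)\le\tfrac98\|z^{1/2}v\|_F^2\le\tfrac23S+\eta .
\]
Together with \eqref{DS}, this proves Definition~\ref{def:lift}(b).

Finally, $\C$ is compact, so the maximum in Definition~\ref{def:lift}(a) is attained. For $p=(p^z,p^u)$ and fixed $u$, the maximizing $z$ is proportional to $\exp(p^z/2-\phi(u))$ and is therefore positive definite.
\end{proof}

\begin{theorem}\label{th:mat}
Consider Framework 1 with the lifting given by \eqref{H} and \eqref{phimat}, with $\mu=0$ and a positive definite $z_0\in\mathcal D$. For all $k\ge1$ and $x\in\mathcal D$,
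\[
f(y_k^a)+g(s_k^a)+\beta\kappa\|y_k^a-s_k^a\|_1\le f(x)+g(x)+\beta\left[\frac{4D(x,z_0)+1}k+\kappa4^{-N}\right].
\]
In particular, let $f$ and $g$ be the indicators of $A,B\subset\mathcal D$, and let $d=D(x^*,z_0)$ for some $x^*\in A\cap B$. Then $y^a_k\in A$, $s^a_k\in B$, and
\[
\|y_k^a-s_k^a\|_1\le\frac{21N(4d+1)}k+4^{-N}.
\]
For $\varepsilon\in(0,1/2]$, a choice $N=\cO(\log\varepsilon^{-1})$ thus gives error at most $\varepsilon$ in $\cO((1+d)\varepsilon^{-1}\log\varepsilon^{-1})$ iterations.
\end{theorem}
\begin{proof}
Apply \eqref{erg} with $v=-\kappa\,\mathrm{sign}(y_k^a-s_k^a)$. By \eqref{h}, $h(x,v)\le2D(x,z_0)+1/16$. Since $\kappa\le1/42$, we have $2\eta\le\kappa4^{-N}$. This proves the first inequality, and the remaining assertions follow from it with $x=x^*$.
\end{proof}

Step 2 of Framework 1 is now a convex problem for which we have no closed form. It involves neither $f$ nor $g$, so each iteration still solves just two proximal subproblems. We do not know whether the factor $\log\varepsilon^{-1}$ is necessary.

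\section{Lower complexity bounds}\label{sec:low}

We return to the entropy kernel. The first subsection states the lower bounds, and the second proves them.

\subsection{The oracle model and the bounds}

Call a pair $(A,B)$ of closed convex subsets of $\Delta_n$ \emph{$d$-admissible} if each set meets $\R^n_{++}$ and some $x^*\in A\cap B$ satisfies $D(x^*,e/n)\le d$. A \emph{$k$-projection method} makes at most $k$ calls and then returns a point $\hat x$. In each call it chooses any $z\in\R^n_{++}$ and one of the two sets, and receives the minimizer of $D(\cdot,z)$ over that set. The method may be adaptive and randomized, and its other computations are free. Let $\dist_1$ denote distance in the $\ell_1$ norm.

\begin{theorem}\label{th:low}
Let $k\ge1$.
\begin{itemize}
\item[(a)] For every $d>0$ there is a dimension $n\le\exp(d)(2k)^{\cO(1)}$ with the following property. For every $k$-projection method there is a $d$-admissible pair such that, with probability at least $1/2$,
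\[
\dist_1(\hat x,A)+\dist_1(\hat x,B)\ge\frac1{144}\min\Big\{1,\frac{d+\sqrt d}k\Big\}.
\]
\item[(b)] There is a dimension $n\le(2k)^{\cO(1)}$ with the following property. For every $k$-projection method with output in $\R^n_{++}$ there is a $1$-admissible pair such that, with probability at least $1/2$,
\[
\min_{y\in A}D(y,\hat x)+\min_{s\in B}D(s,\hat x)\ge\frac1{24(k+2)\log(16(k+2))}.
\]
\end{itemize}
\end{theorem}

For $k\ge d$, part (a) matches Theorem~\ref{th:erg}(c) up to a constant. Taking $d=\log k$ shows that the factor $\log n$ in the bound $\cO(k^{-1}\log n)$ is also necessary.

The left side in (b) is a lower bound for the residual \eqref{res} of any iteration centered at $\hat x$. Hence the pointwise bound $8d/k$ of Theorem~\ref{th:erg}(c) is optimal in $k$ up to a logarithm, and no analogue of Theorem~\ref{th:point} holds for all convex $f$. For the quadratic kernel, the Bregman distance to a set is half the squared distance to it, so the two error measures are accelerated together. For the entropy, both have optimal order $1/k$ up to a logarithm.

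\subsection{Proof of Theorem \ref{th:low}}

Both parts use one random construction. Its parameters are positive integers $K,L,\nu$ and $Q\ge2$, with $M:=KL\ge2k+4$, and a scalar $\alpha\in(0,1]$. Set $n=KQ^L\nu$, and partition $\{1,\dots,n\}$ into blocks $S_{1,0},\dots,S_{K,0}$ of equal size. For a vector $x$ and an index set $W$, write $x(W)=\sum_{i\in W}x_i$.

A \emph{schedule} is a fixed list of $M$ block indices in which each index occurs $L$ times. If its $t$-th entry is the $\ell$-th occurrence of $i$, then at time $t$ we draw $S_{i,\ell}$ uniformly among the subsets of $S_{i,\ell-1}$ of size $|S_{i,\ell-1}|/Q$. Let $\pi_i^t$ be the uniform distribution on the most recent set of block $i$ after time $t$. For $0\le t\le M$, define
\[
x^t=(1-\alpha)\frac en+\frac\alpha K\sum_{i=1}^K\pi_i^t,\qquad
\gamma_t=\frac\alpha{16K}\Big(1-\frac tM\Big),\qquad
U_t=\{x\in\Delta_n:\|x-x^t\|_1\le2\gamma_t\}.
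\]
The two sets are
\[
A=\conv\Big(\{x^M\}\cup\bigcup_{t\text{ odd}}U_t\Big),\qquad
B=\conv\Big(\{x^M\}\cup\bigcup_{t\text{ even}}U_t\Big).
\]
They are compact, meet $\R^n_{++}$, and contain $x^M$. By convexity of $D$ and its bound by the $\chi^2$ divergence,
\begin{equation}\label{adm}
D(x^M,e/n)\le\min\{\alpha L\log Q,\ \alpha^2(Q^L-1)\}.
\end{equation}
Let $F_t$ be the convex hull of the sets $U_\tau$ with $\tau\le t$ and $\tau\equiv t\pmod2$.

\begin{lemma}\label{lem:hide}
Let $\nu=\lceil C M^2\log(MQ^L)\rceil$ for a sufficiently large absolute constant $C$. Fix a deterministic $k$-projection method, and let $\psi$ be either $\|\cdot-\hat x\|_1$ or, for positive outputs, $D(\cdot,\hat x)$. With probability at least $1/2$, the minimum of $\psi$ over $A$ is attained in $F_{2k+1}$ and its minimum over $B$ is attained in $F_{2k+4}$.
\end{lemma}
\begin{proof}
We may assume that the method makes exactly $k$ calls. Append two calls that minimize $\psi$ over $A$ and over $B$, in this order. Let $\psi_j$ be the objective of call $j$. Put $t_j=2j-1$ if this call concerns $A$, and $t_j=2j$ otherwise.

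Simulate the method by answering call $j$ with a minimizer $y^j$ of $\psi_j$ over $F_{t_j}$. There is $q^j\in\partial\psi_j(y^j)$ such that
\begin{equation}\label{cut}
\inner{q^j}{x-y^j}\ge0\qquad\forall x\in F_{t_j}.
\end{equation}
Break ties by a fixed rule. Since $t_j$ increases with $j$, the pair $(y^j,q^j)$ is determined by the first $t_j$ draws.

Let $t>t_j$, and condition on the first $t-1$ draws. Let $W$ be one of the at most $n$ nonempty sets of the form $W_\tau=\{i:q^j_i>\tau\}$. Then $(K/\alpha)[x^t(W)-x^{t-1}(W)]$ is the deviation from its mean of the proportion of $W$ in a sample of size at least $\nu$, drawn without replacement. By Hoeffding's inequality \cite{Hoeffding}, the relation
\begin{equation}\label{good}
x^t(W)-\gamma_t\ge x^{t-1}(W)-\gamma_{t-1}
\end{equation}
fails with probability at most $\exp(-2\nu/(16M)^2)$. There are at most $M^2n$ triples $(j,t,W)$. For large $C$, all the relations \eqref{good} therefore hold with probability at least $1/2$. Assume that they do.

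With $\underline q=\min_iq^j_i$, we have
\[
\min_{x\in U_t}\inner{q^j}{x}=\underline q+\int_{\underline q}^\infty\max\{x^t(W_\tau)-\gamma_t,0\}\,d\tau .
\]
Indeed, every $x\in U_t$ satisfies $x(W_\tau)\ge\max\{x^t(W_\tau)-\gamma_t,0\}$. Equality holds for all $\tau\ge\underline q$ when mass $\gamma_t$ is moved from the coordinates where $q^j$ is largest to one where it is smallest.

By \eqref{good}, this minimum is nondecreasing for $t\ge t_j$. Since $U_{t_j}\subset F_{t_j}$, the inequality in \eqref{cut} extends to every $U_t$ with $t\ge t_j$, including $U_M=\{x^M\}$. It therefore holds on the whole set, $A$ or $B$, that call $j$ concerns, and $y^j$ minimizes $\psi_j$ over that set. KL projections are unique, so the simulation agrees with the true run. The last two calls give the conclusion.
\end{proof}

By averaging over the random choices of a method, it suffices to prove each bound for deterministic methods on the event of Lemma~\ref{lem:hide}. Let $y\in F_{2k+1}$ and $s\in F_{2k+4}$ be the minimizers given by that lemma.

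\begin{proof}[Proof of Theorem \ref{th:low}(a)]
Take $Q=3$, an odd $K$, and the cyclic schedule $1,\dots,K,1,\dots,K,\dots$. Define $v\in[-1,1]^n$ to be $(-1)^{i+\ell}$ on $S_{i,\ell}\setminus S_{i,\ell+1}$ for $0\le\ell<L$, and $(-1)^{i+L}/2$ on $S_{i,L}$. Backward induction on $\ell$ shows that the mean of $v$ on $S_{i,\ell}$ is $(-1)^{i+\ell}/2$.

The set $S_{i,\ell}$ is drawn at time $t=(\ell-1)K+i$. Because $K$ is odd,
\[
\inner{v}{x^t-x^{t-1}}=(-1)^{i+\ell}\alpha/K=(-1)^{t+1}\alpha/K.
\]
Thus $\inner{v}{x^t-x^0}$ equals $\alpha/K$ for odd $t$ and $0$ for even $t$. Consequently,
\[
\dist_1(\hat x,A)+\dist_1(\hat x,B)\ge\|y-s\|_1\ge\inner{v}{y-s}\ge\frac\alpha K-4\gamma_0=\frac{3\alpha}{4K}.
\]

If $d\ge2$, take $\alpha=1$ and $L=\min\{\lfloor d/\log3\rfloor,2k+4\}$, and let $K$ be the least odd integer not smaller than $(2k+4)/L$. Then $K\le3(2k+4)/L$, so the error is at least $\min\{1/4,d/(72k)\}$.

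If $d<2$, take $\alpha=\sqrt{d/2}$, $L=1$ and $K=2k+5$. The error is then at least $\sqrt d/(14k)$.

In both cases the stated inequality follows, and the pair is $d$-admissible by \eqref{adm}. The bound on $n$ holds because $M=\cO(k)$ and $3^L\le3\exp(d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}(b)]
Take $L=2$, $K=k+2$, $Q=(16K)^2$, $\alpha=1/(4\log(16K))$, and the schedule $1,1,2,2,\dots,K,K$. The pair is $1$-admissible by \eqref{adm}, the dimension is polynomial in $k$, and $1/Q\le\alpha/(16K)$.

Let $W=\bigcup_i(S_{i,1}\setminus S_{i,2})$. At an even time $t$, every block has been refined zero or two times, so $x^t(W)\le1/Q$. At an odd time, one block has been refined exactly once, so $x^t(W)\ge(1-1/Q)\alpha/K\ge15\alpha/(16K)$. Passing from $x^t$ to a point of $U_t$ changes the mass of $W$ by at most $\gamma_0$. Hence
\[
y(W)\ge\frac{7\alpha}{8K},\qquad s(W)\le\frac\alpha{8K}.
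\]
By \eqref{hell} and the triangle inequality,
\[
D(y,\hat x)+D(s,\hat x)\ge\tfrac12\|\sqrt y-\sqrt s\|_2^2\ge\tfrac12\Big(\sqrt{y(W)}-\sqrt{s(W)}\Big)^2\ge\frac{(\sqrt7-1)^2\alpha}{16K}\ge\frac\alpha{6K}.\qedhere
\]
\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:int}}\label{app}

Write $t_j=7o_j$, where $o_j$ ranges over $\pm1,\pm3,\dots,\pm(N-1)$. If $r$ nodes lie below $o_j$, then
\[
|o_jl_j|=\frac{\prod_i|o_i|}{2^{N-1}\,r!\,(N-1-r)!}.
\]
This expression is largest at the central nodes $o_j=\pm1$, where it equals
\[
\frac12\prod_{o=3,5,\dots,N-1}(1-o^{-2})^{-1}\le\frac12\Big(1-\sum_{o=3,5,\dots}o^{-2}\Big)^{-1}=\frac1{2(2-\pi^2/8)}\le\frac23.
\]
Hence $c_j\le2/(21o_j^2)$, and $\sum_jc_j\le\pi^2/42\le1/4$.

The numbers $l_j$ are the Lagrange interpolation weights at zero. That is, $P(0)=\sum_jl_jP(t_j)$ for every polynomial $P$ of degree less than $N$. Taking $P=1$ settles the case $\tau=0$. For $\tau\ne0$, let
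\[
P(t)=\frac1{1-t\tau}\Big[1-\prod_j\frac{(t-t_j)\tau}{1-t_j\tau}\Big].
\]
The bracket vanishes at $t=1/\tau$, so $P$ is a polynomial of degree less than $N$. Also $P(t_j)=(1-t_j\tau)^{-1}$. Therefore
\[
1-\sum_j\frac{l_j}{1-t_j\tau}=1-P(0)=\prod_j\frac{-t_j\tau}{1-t_j\tau}.
\]
Since $|t_j\tau|\le1/3$, each factor has absolute value at most $1/2$. \hfill$\square$

\end{document}
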